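# On the Capacity of Optical Intensity Relay Networks: A Sharp Threshold for Attaining the MISO Capacity Exactly at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a multiple-input single-output (MISO) optical intensity channel presumes that every transmitter knows the message. This paper studies the network in which only one of $n$ transmitters knows it. The others are full-duplex relays that hear the source and one another through independent Gaussian noises. Each transmitter obeys a peak constraint and an average-intensity equality or inequality constraint.

We identify a threshold $g^*$ that depends only on these constraints and on the gains to the destination. Suppose that some source–relay gain exceeds $g^*$ and that a nondegeneracy condition holds, as it does for almost every gain matrix. Then the network capacity is *exactly* the MISO capacity at every sufficiently high signal-to-noise ratio (SNR). If all source–relay gains are below $g^*$, the gap between the two capacities stays bounded away from zero as the SNR grows, whatever the gains between relays.

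The threshold is finite if and only if the maximum-entropy equivalent input satisfies the stop-loss inequalities of Chen, Li, Zhang, Zhang and Zhou strictly. Under peak constraints alone it has a closed form, and lies between $1$ and $1.062$ times the sum of the gains to the destination. The SNR from which equality holds is not made explicit.

## 1. Introduction

In optical wireless communication with intensity modulation and direct detection, information is carried by the brightness of light emitting diodes (LEDs). The inputs are nonnegative, their peaks are limited by the devices, and their averages are limited or prescribed by lighting requirements. With additive Gaussian noise, this gives the optical intensity channel (OIC).

Capacity bounds and asymptotics are known for the single-input OIC [2], and for MISO and multiple-input multiple-output OICs under a total average constraint [3], [4]. Chen, Li, Zhang, Zhang and Zhou [1] treated the MISO OIC under per-antenna constraints; see also [5]. They characterized the feasible laws of the weighted sum of the inputs by finitely many stop-loss inequalities. Their motivation includes distributed antennas and networks with individually constrained users. Independent transmitters were studied in [6].

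This paper asks whether distributed LEDs can reach the capacity of [1] when they must learn the message over noisy links. This is a Gaussian relay network problem. The classical exact solutions of such problems use special structure, such as physically degraded noises [7], [8] or phase fading [9]. For general gains, capacity is known to within a gap that grows with the number of nodes [10], [11].

Under average *power* constraints, no finite gains give the MISO capacity. The optimal MISO inputs are then proportional to one another, so the source has no freedom left to send anything new to the relays. For one relay with nonzero gains, El Gamal, Gohari and Nair [12] proved that even the cut-set bound is never attained.

Intensity constraints behave differently, for two reasons. First, the optimal sum can have many decompositions, and in some of them the relay inputs reveal only a bounded amount of information about the sum. Second, the optimal sum is spread evenly on scales finer than the noise at the destination. A relay with a better link can therefore extract more from it than the destination can. The main results are as follows.

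1. *Decomposition results:* The relay inputs can carry finite information about the maximum-entropy sum if and only if its stop-loss inequalities are all strict. This least information defines $g^*$; see Theorems 1 and 2 and Proposition 2.
2. *Exact capacity:* For any number of relays and nondegenerate gains, one source–relay gain above $g^*$ gives exactly the MISO capacity at all sufficiently high SNR. The other source–relay gains may be arbitrarily small positive numbers; see Theorem 3.
3. *Matching converse:* If every source–relay gain is below $g^*$, no code approaches the MISO capacity at high SNR, for any gains between the relays; see Theorem 4.

The closest converse is [12, Remark 6]. It shows that a discrete channel with one relay and conditionally independent outputs attains its multiple-access cut only if partial decode-and-forward does. Theorem 4 must also exclude joint processing by interacting relays. Its proof uses the rectangle property of interactive protocols, which underlies dependence balance [13], and Talagrand's inequality [14]. Concentration and transport arguments were used for network converses in [15]–[17].

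The achievability proof uses block Markov coding [7], [18] and real interference alignment [19]. The optimal peak-limited input is discrete [20], and its fine structure is studied in [21], [22]. The property needed here is proved directly.

Sec. 2 gives the model and Sec. 3 the preliminaries. Secs. 4 and 5 state the decomposition and capacity results. Sec. 6 derives the former, and Sec. 7 presents the signaling scheme. Sec. 8 concludes. Logarithms are natural.

| Notation | Meaning |
|---|---|
| $\mathsf h$, $\mathsf H$, $\mathsf H_{\rm b}$ | Differential, discrete and binary entropy |
| $\mathsf I$, $\mathsf D$ | Mutual information and relative entropy |
| $[n]$, $\mathbf 1$ | $\{1,\dots,n\}$ and the all-one vector |
| $\mathbf x'$ | $(x_2,\dots,x_n)$ |
| $h_{\mathcal K}$ | $\sum_{k\in\mathcal K}h_k$ |
| $\mathbf a\preccurlyeq\mathbf b$ | Coordinatewise inequality |

## 2. Channel Model, Problem Formulation, and Summary of Results

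### 2.1 Channel Model

Let $n\ge2$. Node $1$ is the source, nodes $2,\dots,n$ are relays, and node $0$ is the destination. The outputs are

$$Y=\sum_{k=1}^n h_kX_k+Z,\qquad Y_j=\sum_{k=1}^n g_{jk}X_k+Z_j,\quad j=2,\dots,n. \tag{1}$$

The noises are $\mathcal N(0,\sigma^2)$, independent across receivers and time. The gains are fixed and known to all nodes, with $h_k>0$, $g_{jk}\ge0$ and $g_{jj}=0$. As in [1], we normalize $\sum_kh_k=1$ and $0\le X_k\le1$. Unequal peaks and noise variances can be absorbed into the gains.

An input $\mathbf X\in[0,1]^n$ is *feasible* if it meets the average constraint in force, which is one of the following.

1. Equal-cost (EC): $\mathbb E[\mathbf X]=\boldsymbol\alpha$, where $0<\alpha_k<1$.
2. Bounded-cost (BC): $\mathbb E[\mathbf X]\preccurlyeq\boldsymbol\alpha$, where $0<\alpha_k\le1$.

Peak constraints alone are the BC case with $\boldsymbol\alpha=\mathbf 1$. The *equivalent input* is $S=\mathbf h^{\mathsf T}\mathbf X$. The feasible laws of $\mathbf X$, and those of $S$, form convex and weakly compact sets.

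### 2.2 Problem Formulation

In a code of length $N$, the source sequence is a function of a uniform message $M$. The input of relay $j$ at time $i$ is a function of $Y_j^{i-1}$. The destination decodes from $Y^N$. The input at a uniformly chosen time must be feasible.

Let $\mathsf C(\sigma)$ be the capacity of this network. It is at most the MISO capacity

$$\mathsf C_{\rm M}(\sigma)=\max_{S\text{ feasible}}\mathsf I(S;S+Z)$$

studied in [1]. The question is when the two are equal.

### 2.3 Outline of Approach

- *Stage 1:* Decompose the capacity-achieving $S$ so that the relay inputs take finitely many values and carry almost the least possible information about $S$.
- *Stage 2:* Show that a relay with gain $g>h_1$ learns $\log(g/h_1)-o(1)$ more nats about this $S$ than the destination does. This surplus pays for the information in Stage 1.
- *Stage 3:* Instruct the weak relays through one digit of the source signal. A strong relay masks this digit at the destination without changing $S$.
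- *Stage 4:* For the converse, show that a nearly optimal code forwards almost no relay noise. The observations of the source at all receivers can then be replaced by a single observation.

## 3. Preliminaries

### 3.1 Stop-Loss Transform and Decomposability

The stop-loss transform of $S\in[0,1]$ is $\pi_S(t)=\mathbb E[(S-t)_+]$. A *decomposition* of $S$ is a random vector $\mathbf X\in[0,1]^n$ such that $\mathbf h^{\mathsf T}\mathbf X$ has the law of $S$.

**Proposition 1** ([1, Lemma 1 and Theorems 1, 2]). *Let $\mathbf a\in\mathbb R^n$. Then $S$ has a decomposition with $\mathbb E[\mathbf X]=\mathbf a$ (respectively, $\preccurlyeq\mathbf a$) if and only if $\mathbb E[S]=\mathbf h^{\mathsf T}\mathbf a$ (respectively, $\le\mathbf h^{\mathsf T}\mathbf a$) and*

$$\pi_S(h_{\mathcal K})\le\sum_{k\notin\mathcal K}h_ka_k\qquad\text{for all }\ \emptyset\ne\mathcal K\subsetneq[n]. \tag{2}$$

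*Proof.* Since [1] first normalizes $\mathbf a$, we include a short argument for this form. Necessity follows from

$$\sum_{k\notin\mathcal K}h_kX_k\ge(S-h_{\mathcal K})_+ . \tag{3}$$

For sufficiency, take $\boldsymbol\lambda\in\mathbb R^n$, nonnegative in the inequality case, and relabel so that $\lambda_1\le\dots\le\lambda_n$. Filling the antennas in this order gives equality in (3) for every $\mathcal K=[j]$. Summation by parts gives $\sum_k\lambda_kh_k\mathbb E[X_k]\le\sum_k\lambda_kh_ka_k$. The attainable mean vectors form a compact convex set, so the separation theorem completes the proof. ∎

### 3.2 Semicontinuity of Entropy

**Lemma 1.** *If $(A_l,V_l)\to(A,V)$ in distribution, with $A_l$ real and $\sup_l\mathbb E[A_l^2]<\infty$, then $\limsup_l\mathsf h(A_l|V_l)\le\mathsf h(A|V)$. The right side is $-\infty$ if there is no conditional density.*

*Proof.* Let $\lambda$ have density $e^{-|a|}/2$. Then

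$$\mathsf h(A|V)=\log2+\mathbb E|A|-\mathsf D(P_{AV}\|\lambda\otimes P_V).$$

The expectations converge, and relative entropy is jointly lower semicontinuous. ∎

### 3.3 The Maximum-Entropy Distribution

By Lemma 1 and strict concavity, a unique feasible law maximizes $\mathsf h(S)$. Let $S_0$ have this law, and put $\gamma=\mathsf h(S_0)$.

The density of $S_0$ is positive almost everywhere on $[0,1]$. Indeed, suitable independent inputs give a feasible law with finite entropy and positive density. If the density of $S_0$ vanished on a set of positive measure, mixing in that law with a small weight $\theta$ would gain entropy of order $\theta\log(1/\theta)$ and lose only $O(\theta)$.

**Definition 1.** The constraints are *slack* if $S_0$ satisfies every inequality in (2) strictly, with $\mathbf a=\boldsymbol\alpha$.

Slackness can be tested without computing $S_0$. Take the truncated exponential law on $[0,1]$ with mean $\mathbf h^{\mathsf T}\boldsymbol\alpha$ in the EC case, or $\min\{\mathbf h^{\mathsf T}\boldsymbol\alpha,1/2\}$ in the BC case. It maximizes entropy when (2) is dropped. By concavity, the constraints are slack exactly when this law satisfies (2) strictly.

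Equal $\alpha_k$ are always slack, because $\pi_S(t)<(1-t)\mathbb E[S]$ for $0<t<1$ whenever $S$ has a density. For another example, let $\mathbf h=(\frac12,\frac12)$ and $\boldsymbol\alpha=(\frac12+a,\frac12-a)$. These constraints are slack exactly when $|a|<\frac14$.

### 3.4 Three Classical Theorems

- *Wiener's theorem* [23]. If $\phi\in L^1(\mathbb R)$ has a Fourier transform without zeros, its translates span a dense subspace of $L^1(\mathbb R)$.
- *Kronecker's theorem* [24]. Let $\mathbf a,\mathbf b\in\mathbb R^d$. Suppose that $\mathbf m^{\mathsf T}\mathbf b\in\mathbb Z$ for every $\mathbf m\in\mathbb Z^d$ with $\mathbf m^{\mathsf T}\mathbf a=0$. Then the vectors $y\mathbf a$, $y\in\mathbb R$, come arbitrarily close to $\mathbf b$ modulo $\mathbb Z^d$.
- *Talagrand's inequality* [14]. Let $G\sim\mathcal N(0,vI_N)$, and let $P$ have a density. The increasing triangular (Knothe–Rosenblatt) map $\Psi$ with $\Psi(G)\sim P$ satisfies $\mathbb E\|\Psi(G)-G\|^2\le2v\,\mathsf D(P\|P_G)$.

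## 4. Conditions for Decomposability With Finite Information

**Definition 2.** The *steering information* and the *threshold gain* are

$$J=\min\mathsf I(S;\mathbf X'),\qquad g^*=h_1e^J, \tag{4}$$

where the minimum is over the feasible decompositions $\mathbf X$ of $S_0$, and $S=\mathbf h^{\mathsf T}\mathbf X$.

The minimum, possibly infinite, is attained by compactness and lower semicontinuity. It depends neither on $\sigma$ nor on the gains $g_{jk}$.

**Theorem 1.** *We have $J>0$. Moreover, $J<\infty$ if and only if the constraints are slack.*

To attain capacity exactly, we must decompose the optimal input at a finite SNR, which may be discrete, and meet the average constraints exactly. The next theorem does so. Write $\mathbf t_*=(\frac12,\dots,\frac12)\in\mathbb R^{n-1}$.

**Theorem 2.** *Let the constraints be slack and let $\varepsilon>0$. Let $S_\sigma$ be feasible equivalent inputs that converge in distribution to $S_0$ as $\sigma\downarrow0$. For all small $\sigma$, there is a feasible decomposition $(X_{1,\sigma},T_\sigma)\in[0,1]\times[0,1]^{n-1}$ of $S_\sigma$ such that:*

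1. *$T_\sigma$ takes values in a fixed finite set, and $(S_\sigma,T_\sigma)$ converges in distribution to some $(S_0,T_0)$;*
2. *$\limsup_{\sigma\downarrow0}\mathsf I(S_\sigma;T_\sigma)\le J+\varepsilon$;*
3. *$\mathbb P\{T_0=\mathbf t_*\}>0$, and $X_{1,\sigma}\in[\frac14,\frac34]$ whenever $T_\sigma=\mathbf t_*$.*

*Proof of Theorems 1 and 2.* See Sec. 6. ∎

**Proposition 2** (Peak constraints alone). *Let $\boldsymbol\alpha=\mathbf 1$ in the BC case. Write $L=1/h_1=m+f$, with $m$ an integer and $0\le f<1$. Then*

$$J=\frac{(1-f)\,m\log m+f\,(m+1)\log(m+1)}{L}. \tag{5}$$

*Consequently $1\le g^*\le 2/(e\log2)<1.062$, and $g^*=1$ when $L$ is an integer.*

*Proof.* See Appendix C. ∎

## 5. Capacity Results

### 5.1 Exact Capacity Above the Threshold

Call relay $k$ *strong* if $g_{k1}>g^*$, and *weak* otherwise. Let $\mathcal W$ be the set of weak relays.

**Theorem 3.** *Suppose that some relay is strong, and label it $2$. Suppose also that*

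$$g_{k1}>0\ \text{ for all }k\in\mathcal W,\qquad \frac{h_2}{h_1}\notin\operatorname{span}_{\mathbb Q}\Big\{\frac{g_{k2}}{g_{k1}}:k\in\mathcal W\Big\}. \tag{6}$$

*Then there is $\sigma_0>0$, depending on the gains and constraints, such that*

$$\mathsf C(\sigma)=\mathsf C_{\rm M}(\sigma)\qquad\text{for all }0<\sigma<\sigma_0 .$$

*Proof.* See Sec. 7. ∎

Condition (6) fails only on a countable union of null sets of gain matrices. It holds automatically when all relays are strong, and hence when $n=2$. It also holds when every relay hears the source and the relays do not hear one another.

### 5.2 Converse Below the Threshold

**Theorem 4.** *If $\max_{k\ge2}g_{k1}<g^*$, then, for arbitrary gains between the relays,*

$$\liminf_{\sigma\downarrow0}\big(\mathsf C_{\rm M}(\sigma)-\mathsf C(\sigma)\big)>0 .$$

*In particular, this holds for every gain matrix when the constraints are not slack.*

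*Proof.* See Appendix B. ∎

The broadcast cut depends on the combined gain $(h_1^2+\sum_kg_{k1}^2)^{1/2}$, whereas the threshold involves only the largest source–relay gain. Relays that are each too weak cannot pool their observations at no cost.

### 5.3 Consequences

**Corollary 1.** *Impose peak constraints alone. For almost every gain matrix with $\max_kg_{k1}\ge1.062$, and all sufficiently small $\sigma$, the network capacity equals the capacity of the scalar channel $Y=S+Z$ with $0\le S\le1$.*

*Proof.* Every such $S$ is feasible, through $\mathbf X=S\mathbf 1$. Apply Proposition 2 and Theorem 3. ∎

**Corollary 2.** *Suppose that each of the $n$ transmitters has its own message and a receiver as in (1). Suppose that the hypotheses of Theorem 3 hold with each transmitter in turn as the source. Then, for all sufficiently small $\sigma$, the capacity region is*

$$\Big\{\mathbf R\succcurlyeq\mathbf 0:\ \sum_kR_k\le\mathsf C_{\rm M}(\sigma)\Big\}.$$

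*Proof.* The cut around the destination gives the converse. Time sharing among the $n$ codes of Theorem 3 gives achievability. ∎

**Remark 1.** Some restriction on $\sigma$ is necessary. Under peak constraints alone, the optimal $S$ at low SNR takes only the values $0$ and $1$ [20]. This forces $X_1=\dots=X_n$, for which the broadcast cut is zero. The cut-set bound is then strictly below $\mathsf C_{\rm M}$ for all gains.

## 6. Derivation of Decomposition Results

### 6.1 Step Kernels

For $\mathbf t\in[0,1]^{n-1}$, put $x_1(s,\mathbf t)=(s-\mathbf h'^{\mathsf T}\mathbf t)/h_1$. A *step kernel* is a family of laws $K(\cdot|s)$, $s\in[0,1]$, on a finite subset of $[0,1]^{n-1}$, with two properties:

- it is piecewise constant in $s$, with finitely many pieces;
- $K(\mathbf t|s)>0$ only if $x_1(s,\mathbf t)\in[0,1]$.

For any $S$, drawing $T\sim K(\cdot|S)$ gives a decomposition $(x_1(S,T),T)$. Let $\mathbf a(K,S)$ be its mean vector, and let

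$$\mathsf I(K,S)=\mathsf I(S;T)=\mathsf H(T)-\mathbb E\big[\mathsf H(K(\cdot|S))\big]. \tag{7}$$

Since $S_0$ has no atoms, $\mathbf a(K,S)$, $\mathsf I(K,S)$ and the law of $(S,T)$ are continuous at $S=S_0$ under convergence in distribution. Mixtures of step kernels are step kernels. The mean vector is affine in $K$, and the information is convex in $K$.

**Lemma 2** (Rounding). *Let $\mathbf X$ be a decomposition of $S_0$. Let $\ell\ge2/h_1$ be an odd integer, and put $\eta=1/(\ell h_1)$. There is a step kernel $K$ on the grid $\{0,1/\ell,\dots,1\}^{n-1}$ with*

$$\|\mathbf a(K,S_0)-\mathbb E[\mathbf X]\|_\infty\le\eta,\qquad \mathsf I(K,S_0)\le\mathsf I(S;\mathbf X')+\mathsf H_{\rm b}\big(\mathbb P\{X_1>1-\eta\}\big).$$

*Proof.* If $X_1\le1-\eta$, round every coordinate of $\mathbf X'$ down to the grid. Otherwise round every coordinate up. Call the result $T$. In the first case $x_1(S,T)\in[X_1,X_1+\eta]$, and in the second $x_1(S,T)\in[X_1-\eta,X_1]$. Since $\eta\le\frac12$, it lies in $[0,1]$ in both cases.

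The pair $(S,T)$ satisfies the mean bound. It satisfies the information bound because $T$ is a function of $\mathbf X'$ and the indicator of $\{X_1>1-\eta\}$.

Now cut $[0,1]$ at the points $\mathbf h'^{\mathsf T}\mathbf t$ and $\mathbf h'^{\mathsf T}\mathbf t+h_1$, for all grid points $\mathbf t$. On each open cell, let $K$ be the law of $T$ given that $S$ lies in the cell. At a cut point, use an adjacent cell.

If $\mathbf t$ has positive probability in a cell, the closure of that cell lies in $[\mathbf h'^{\mathsf T}\mathbf t,\mathbf h'^{\mathsf T}\mathbf t+h_1]$. Hence $K$ is a step kernel. It preserves the law of $T$, and therefore all means. By data processing, it does not increase the information. ∎

Because $\ell$ is odd, these grids do not contain $\mathbf t_*$.

### 6.2 Proof of Theorem 1

Given $\mathbf X'$, the sum $S$ lies in an interval of length $h_1<1$. Since $S_0$ has support $[0,1]$, it cannot be independent of $\mathbf X'$. The minimum in (4) is attained, so $J>0$.

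If $\mathsf I(S;\mathbf X')<\infty$, then $S$ has a conditional density given $\mathbf X'$. Therefore

$$\mathsf I(S;\mathbf X')<\infty\ \Longrightarrow\ X_1\text{ has no atoms.} \tag{8}$$

Suppose that (2) is an equality for $S_0$, $\boldsymbol\alpha$ and some $\mathcal K$. Then (3) is almost surely an equality in every feasible decomposition. If $1\notin\mathcal K$, this gives $X_1=0$ on $\{S<h_{\mathcal K}\}$. If $1\in\mathcal K$, it gives $X_1=1$ on $\{S>h_{\mathcal K}\}$. Both events have positive probability, so $J=\infty$ by (8).

Now let the constraints be slack.

*Case 1: $\mathbb E[S_0]=\mathbf h^{\mathsf T}\boldsymbol\alpha$.* By Proposition 1, every point near $\boldsymbol\alpha$ in the hyperplane $\{\mathbf a:\mathbf h^{\mathsf T}\mathbf a=\mathbf h^{\mathsf T}\boldsymbol\alpha\}$ is the mean of a decomposition of $S_0$. Choose $n$ such points that form a nondegenerate simplex with $\boldsymbol\alpha$ in its relative interior. For large $\ell$, Lemma 2 gives step kernels $K_1,\dots,K_n$ whose mean vectors still form such a simplex. Some mixture of them has mean $\boldsymbol\alpha$.

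*Case 2: $\mathbb E[S_0]<\mathbf h^{\mathsf T}\boldsymbol\alpha$.* This occurs only under BC constraints. By Proposition 1, some decomposition has mean $\preccurlyeq\boldsymbol\alpha-2\beta\mathbf 1$ with $\beta>0$. Lemma 2 gives a step kernel $K_1$ with mean $\preccurlyeq\boldsymbol\alpha-\beta\mathbf 1$.

In both cases there is a feasible decomposition in which $\mathbf X'$ takes finitely many values. Hence $J<\infty$. ∎

### 6.3 Proof of Theorem 2

Take the kernels $K_j$, $j\ge1$, from Sec. 6.2. Fix $\theta\in(0,1)$ with $\theta\max_j\mathsf I(K_j,S_0)\le\varepsilon/2$.

Let $\mathbf X$ attain $J$, and round it by Lemma 2. Redefine the resulting kernel to output $\mathbf t_*$ whenever $|s-\frac12|\le\xi$, where $0<\xi\le h_1/4$. On this interval $x_1(s,\mathbf t_*)\in[\frac14,\frac34]$, so we obtain a step kernel $K_0$. By (7) and (8), taking $\ell$ large and then $\xi$ small gives

$$\mathsf I(K_0,S_0)\le J+\varepsilon/2,$$

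with $\mathbf a(K_0,S_0)$ as close to $\mathbb E[\mathbf X]$ as desired. We generate $T_\sigma$ from $S_\sigma$ by the kernel

$$(1-\theta)K_0+\theta\sum_{j\ge1}w_j(\sigma)K_j,$$

for a probability vector $\mathbf w(\sigma)$ chosen as follows.

*Case 1.* Here $\mathbb E[\mathbf X]=\boldsymbol\alpha$. Take $\mathbf a(K_0,S_0)$ so close to $\boldsymbol\alpha$ that $(\boldsymbol\alpha-(1-\theta)\mathbf a(K_0,S_0))/\theta$ is in the relative interior of the simplex. Let $e_\sigma=\mathbf h^{\mathsf T}\boldsymbol\alpha-\mathbb E[S_\sigma]$. This number tends to zero. It is zero in the EC case and nonnegative in the BC case.

Barycentric coordinates in $\mathbb R^{n-1}$ depend continuously on the point and the vertices. So, for small $\sigma$, there are convergent positive weights $\mathbf w(\sigma)$ giving $\mathbb E[T_\sigma]=\boldsymbol\alpha'-e_\sigma\mathbf 1$. Since $\sum_kh_k=1$, we also get $\mathbb E[X_{1,\sigma}]=\alpha_1-e_\sigma$. The decomposition is feasible.

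*Case 2.* Put $w_1=1$, and take $\mathbf a(K_0,S_0)\preccurlyeq\boldsymbol\alpha+\frac12\theta\beta\mathbf 1$. Under $S_0$, every coordinate of the mean of the mixture is strictly below its bound. The same then holds under $S_\sigma$ for small $\sigma$.

Claims 1 and 2 follow from the continuity and convexity noted after (7). Claim 3 holds because $\mathbf t_*$ is produced only by $K_0$, and only when $|s-\frac12|\le\xi$. ∎

## 7. Signaling for the Relay Network

This section proves Theorem 3. Since a strong relay exists, $J$ is finite and the constraints are slack. From now on, $S_\sigma$ denotes an equivalent input that attains $\mathsf C_{\rm M}(\sigma)$.

**Lemma 3.** *As $\sigma\downarrow0$, $S_\sigma\to S_0$ in distribution. For every fixed $c\in(0,1)$,*

$$\mathsf I(S_\sigma;S_\sigma+cZ)-\mathsf C_{\rm M}(\sigma)\longrightarrow\log(1/c).$$

*Proof.* See Appendix A. ∎

### 7.1 The Input Distribution

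Choose the following parameters in the order listed. None of them depends on $\sigma$.

1. Fix $\varepsilon>0$ with $\log(g_{k1}/h_1)\ge J+5\varepsilon$ for every strong relay $k$. Apply Theorem 2 to $S_\sigma$, and write $(S,T)=(S_\sigma,T_\sigma)$ with $T=(T_2,\dots,T_n)$.
2. Fix an integer $q$ with $\mathbb P\{T_0=\mathbf t_*\}\log(q/3)>J+5\varepsilon$.
3. Fix $0<\kappa\le1/(4q+5)$ such that $\mathsf H_{\rm b}(p)+p\log q\le\varepsilon$ whenever $0\le p\le(4q+5)\kappa$.
4. Fix real numbers $y_0,\dots,y_{q-1}$ such that

$$\operatorname{dist}\Big(y_j\frac{h_2}{h_1}-\frac jq,\ \mathbb Z\Big)\le\kappa,\qquad \operatorname{dist}\Big(y_j\frac{g_{k2}}{g_{k1}},\ \mathbb Z\Big)\le\kappa\quad(k\in\mathcal W). \tag{9}$$

These numbers exist by Kronecker's theorem. Indeed, by (6), every integer relation among the ratios gives coefficient zero to $h_2/h_1$.

Let $D=(\zeta,j)$ be uniform on $\{\pm1\}\times\{0,\dots,q-1\}$ and independent of $(S,T)$. For a small $\delta>0$, let $\Delta=\zeta\delta y_j$ if $T=\mathbf t_*$, and $\Delta=0$ otherwise. Define

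$$X_1=x_1(S,T)-\frac{h_2}{h_1}\Delta,\qquad X_2=T_2+\Delta,\qquad X_k=T_k\quad(k\ge3). \tag{10}$$

For small $\delta$, these inputs lie in $[0,1]$ by Claim 3 of Theorem 2. The dither $\Delta$ changes neither their means nor their weighted sum. Thus $\mathbf X$ is feasible, and $\mathsf I(S;Y)=\mathsf C_{\rm M}(\sigma)$ exactly.

Define the digit map $\operatorname{dig}(x)=\lfloor qx/\delta\rfloor\bmod q$, and put $\hat U=\operatorname{dig}(X_1)$.

If a random variable $A$ has a density, then $A/\delta\bmod1$ tends to the uniform law in total variation as $\delta\downarrow0$. This is immediate for step densities, and follows in general by $L^1$ approximation. The distance from uniform is unchanged when $A$ is shifted.

Under the limit law $(S_0,T_0)$, the variable $X_1$ given $(T_0,D)$ is a shift of one of finitely many variables with densities. We can therefore fix $\delta$ so that, under this law, $X_1/\delta\bmod1$ is conditionally within total variation $\kappa$ of uniform. Convergence in distribution then gives the following for all small $\sigma$.

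- The law of $(\hat U,T,D)$ is within total variation $2\kappa$ of the product of the uniform law and the law of $(T,D)$.
- $\mathbb P\{\operatorname{dist}(X_1/\delta,\frac1q\mathbb Z)\le2\kappa\}\le(4q+2)\kappa$.

Apply a maximal coupling for each value of $(T,D)$. This produces, from $(\hat U,T,D)$ and independent randomness, a variable $U$ that is *exactly* uniform on $\{0,\dots,q-1\}$ and independent of $(T,D)$. It satisfies $\mathbb P\{U\ne\hat U\}\le2\kappa$. The variables $T$, $D$ and $U$ are mutually independent.

**Lemma 4.** *For all sufficiently small $\sigma$,*

$$\mathsf I(X_1;Y_k|T,D)\ge\mathsf C_{\rm M}(\sigma)+2\varepsilon\quad\text{for strong }k, \tag{11}$$

$$\mathsf I(U;Y_k|T)\ge\log q-\varepsilon\quad\text{for weak }k, \tag{12}$$

$$\mathsf I(T,U;Y)\le\log q-2\varepsilon. \tag{13}$$

*Proof.* For small $\sigma$, Theorem 2 gives $\mathsf I(S;T)\le J+2\varepsilon$.

Let $k$ be strong, and put $c=h_1/g_{k1}<1$. Given $(T,D)$, observing $Y_k$ is equivalent to observing $S+cZ_k$. Since $D$ is independent of $(S,T)$,

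$$\mathsf I(X_1;Y_k|T,D)=\mathsf I(S;S+cZ_k|T)\ge\mathsf I(S;S+cZ_k)-\mathsf I(S;T).$$

By Lemma 3, the first term on the right is at least $\mathsf C_{\rm M}+J+4\varepsilon$ for small $\sigma$. This proves (11).

Let $k$ be weak. From $(Y_k,T)$ one can compute

$$\frac{Y_k-\sum_{l\ge2}g_{kl}T_l}{g_{k1}}=X_1+\frac{g_{k2}}{g_{k1}}\Delta+\frac{Z_k}{g_{k1}} .$$

By (9), the middle term is within $\kappa\delta$ of a multiple of $\delta$. For small $\sigma$, the last term exceeds $\kappa\delta$ in absolute value with probability at most $\kappa$. So the digit of this quantity differs from $U$ with probability at most $(4q+5)\kappa$. Fano's inequality proves (12).

Finally, fix $S$, $\zeta$ and $T=\mathbf t_*$. By (9), $qX_1/\delta$ is congruent modulo $q$ to a constant minus $\zeta j$, up to an error of at most $q\kappa\le1$. Each value of $\hat U$ thus arises from at most three values of $j$. Hence, for small $\sigma$,

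$$\mathsf H(\hat U|S,T)\ge\mathbb P\{T=\mathbf t_*\}\log(q/3)\ge J+5\varepsilon .$$

Fano's inequality gives $\mathsf H(\hat U|U)\le\varepsilon$, so $\mathsf H(U|S,T)\ge J+4\varepsilon$. Therefore

$$\mathsf I(T,U;Y)\le\mathsf I(T,U;S)=\mathsf I(T;S)+\log q-\mathsf H(U|S,T)\le\log q-2\varepsilon. \qquad∎$$

### 7.2 Proof of Theorem 3

Put $r=\log q-2\varepsilon>0$. Fix any $\sigma$ small enough that Lemma 4 holds and $\mathsf C_{\rm M}(\sigma)>r$. Let $r<R<\mathsf C_{\rm M}(\sigma)$.

We send $b_0$ messages in $b_0+1$ blocks of length $N$. Message $m_b=(w_b,v_b)$ has parts of rates $r$ and $R-r$. The values $m_0$ and $m_{b_0+1}$ are fixed.

*Codebooks.* Independently for each block, draw independent i.i.d. sequences

$$t^N(w_{b-1}),\qquad d^N(m_{b-1}),\qquad u^N(w_b,w_{b-1})$$

from the laws of $T$, $D$ and $U$, for all values of their indices. For each pair $(m_b,m_{b-1})$, draw $x_1^N(m_b,m_{b-1})$ from $P_{X_1|T,D,U}$, symbol by symbol, given these three sequences.

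*Transmission.* The source sends $x_1^N$. The relays send the inputs in (10). Relay $2$ needs $m_{b-1}$ for this, and the other relays need only $w_{b-1}$. Since $T$, $D$ and $U$ are independent, the transmitted symbols have the joint law of Sec. 7.1 as long as no relay has erred.

*Decoding.* We use the standard analysis of superposition codes [18], with threshold tests on information densities. If a class of wrong codewords is independent of the output given the layers it shares with the true codeword, it is rejected when its rate is below the corresponding conditional mutual information.

- A weak relay knows $w_{b-1}$ and decodes $w_b$. This requires $r<\mathsf I(U;Y_k|T)$, which follows from (12).

- A strong relay knows $m_{b-1}$ and decodes $m_b$. The candidates with a wrong and a correct $w_b$ require, respectively,
$$R<\mathsf I(X_1;Y_k|T,D),\qquad R-r<\mathsf I(X_1;Y_k|T,D,U).$$
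The first follows from (11). By (11), the right side of the second is at least $\mathsf C_{\rm M}+2\varepsilon-\log q=\mathsf C_{\rm M}-r$.

- The destination decodes backward. In block $b$ it knows $m_b$ and decodes $m_{b-1}$. A wrong $w_{b-1}$ changes all four sequences, which requires $R<\mathsf I(S;Y)=\mathsf C_{\rm M}$. A wrong $v_{b-1}$ alone changes only $d^N$ and $x_1^N$, which requires
$$R-r<\mathsf I(D,X_1;Y|T,U)=\mathsf C_{\rm M}-\mathsf I(T,U;Y).$$
This follows from (13).

*Average intensities.* Fix $\beta>0$. Count it as an error if the empirical mean of an intended input sequence differs from $\mathbb E[X_k]$ by more than $\beta$. The total error probability still tends to zero, so some codebook has total error probability below $\beta$. Its expected average intensities are within $2\beta$ of $\mathbb E[\mathbf X]$.

Append a fraction $O(\beta)$ of slots with suitable constant inputs. This restores the constraints exactly, because $0<\alpha_k<1$ in the EC case and $\alpha_k>0$ in the BC case.

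Letting $\beta\downarrow0$ and $b_0\to\infty$ shows that $R$ is achievable. Since $R<\mathsf C_{\rm M}(\sigma)$ was arbitrary, $\mathsf C(\sigma)=\mathsf C_{\rm M}(\sigma)$. ∎

## 8. Conclusion

For almost every gain matrix, one comparison decides whether the network (1) attains the MISO capacity at high SNR: the largest source–relay gain against $g^*$. Above the threshold the two capacities are equal at finite SNR. Below it a gap persists. The stop-loss inequalities of [1] decide whether the threshold is finite.

The proofs give no explicit value of $\sigma_0$. They do not settle the case $\max_kg_{k1}=g^*$, or gains above the threshold that violate (6). The value of the capacity below the threshold is also not determined here.

## Appendix A. Proof of Lemma 3

Let $A$ be an independent random variable with a fixed law and finite variance. Compactness and Lemma 1 give

$$\limsup_{\sigma\downarrow0}\mathsf h(S_\sigma+\sigma A)\le\gamma. \tag{14}$$

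Let $p_\sigma$ and $\tilde p_\sigma$ be the densities of $S_\sigma+Z$ and $S_0+Z$. Then $\mathsf h(p_\sigma)\ge\mathsf h(\tilde p_\sigma)\ge\gamma$, so both entropies tend to $\gamma$. By Lemma 1 and the uniqueness of $S_0$, we get $S_\sigma\to S_0$ in distribution.

The equal mixture of the two input laws is feasible, so its output entropy is at most $\mathsf h(p_\sigma)$. Hence

$$\mathsf h\Big(\frac{p_\sigma+\tilde p_\sigma}2\Big)-\frac{\mathsf h(p_\sigma)+\mathsf h(\tilde p_\sigma)}2\longrightarrow0 .$$

The left side is the average relative entropy of the two densities with respect to their mixture. Pinsker's inequality gives $\|p_\sigma-\tilde p_\sigma\|_1\to0$.

Let $\nu_\sigma=P_{S_\sigma}-P_{S_0}$. For $\psi\in L^1$, write $\psi_\sigma(x)=\psi(x/\sigma)/\sigma$. The functions $\psi$ with $\|\nu_\sigma*\psi_\sigma\|_1\to0$ form a translation-invariant subspace. It is closed because $\|\nu_\sigma*\psi_\sigma\|_1\le2\|\psi\|_1$. We have just shown that it contains the standard Gaussian density $\phi$. By Wiener's theorem, it is all of $L^1$.

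Consequently, whenever $A$ has a density, the density of $S_\sigma+\sigma A$ converges in $L^1$ to that of $S_0$.

Let $\phi_c$ be the $\mathcal N(0,c^2)$ density. Since $c\phi_c\le\phi$, we can write $\phi=c\phi_c+(1-c)\psi$, where $\psi$ is a bounded probability density with finite variance. Let $A\sim\psi$, and let $B$ indicate the component from which $Z/\sigma$ is drawn. Then

$$\mathsf h(S_\sigma+Z)=c\,\mathsf h(S_\sigma+cZ)+(1-c)\,\mathsf h(S_\sigma+\sigma A)+\mathsf I(B;S_\sigma+Z).$$

The last term is at most $\log2$ times the total variation between the two conditional laws, so it tends to zero. The left side tends to $\gamma$, and (14) applies to both entropies on the right. Therefore $\mathsf h(S_\sigma+cZ)\to\gamma$. Since $\mathsf h(cZ)=\mathsf h(Z)+\log c$, the lemma follows. ∎

## Appendix B. Proof of Theorem 4

Write $g_{0k}=h_k$, $Y_0=Y$ and $Z_0=Z$. In this appendix, $j$ ranges over the $n$ receivers $\{0,2,\dots,n\}$ and $k$ over the relays. Let $\hat g=\max_jg_{j1}$ and $c_j=g_{j1}/\hat g\le1$. Since $J>0$ gives $h_1<g^*$, the hypothesis implies $\hat g<g^*$.

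Fix a code of length $N$. Let $\bar{\mathbf X}$ be its input at a uniformly chosen time, and let $\bar S=\mathbf h^{\mathsf T}\bar{\mathbf X}$. Put

$$R=\frac1N\mathsf I(M;Y^N),\qquad \rho=\frac1N\mathsf h(Y^N|M)-\mathsf h(Z)\ge0 .$$

The number $\rho$ measures the relay noise that reaches the destination. We have

$$R+\rho=\frac1N\mathsf h(Y^N)-\mathsf h(Z)\le\mathsf I(\bar S;\bar S+Z)\le\mathsf C_{\rm M}(\sigma). \tag{15}$$

**Step 1: Splitting the noises.** Fix $\tau\in(0,1)$. Choose $s>0$ with $s^2\sum_kg_{jk}^2\le\tau/2$ for all $j$. At each time, write

$$Z_j=c_jG_j+B_j+\sum_kg_{jk}F_{jk},$$

where all terms are independent centered Gaussians. The variances are $(1-\tau)\sigma^2$ for $G_j$ and $s^2\sigma^2$ for $F_{jk}$. The remaining variance, that of $B_j$, is $b_j^2\ge\tau\sigma^2/2$. Define

$$V_{jk}=X_k+F_{jk},\qquad W_j=c_j(\hat gX_1+G_j)+B_j .$$

Then $Y_j=W_j+\sum_kg_{jk}V_{jk}$.

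Let $V_i$ and $F_i$ collect all the $V_{jk}$ and $F_{jk}$ at time $i$. Let $\Xi_j=(G_j^N,B_j^N)$, and let $\Xi$ collect the $\Xi_j$. Each relay input has the form

$$X_{k,i}=f_{k,i}(W_k^{i-1},V^{i-1}). \tag{16}$$

In particular, it is a function of $(M,\Xi_k,V^{i-1})$.

For fixed $M$ and $V^{i-1}$, the likelihood of $V^{i-1}$ is therefore a product over $k$ of functions of $\Xi_k$. It follows that the $\Xi_j$ are conditionally independent given $(M,V^{i-1})$. So are the relay inputs at time $i$.

**Step 2: The transcript $V^N$ contains little noise.** Put $\Lambda_k=\lceil n/(s^2h_k^2)\rceil$ and $\Lambda=\sum_k\Lambda_k$. These numbers do not depend on $\sigma$ or on the code.

The $n$ observations $(V_{jk})_j$ of $X_k$ are no more informative than $\Lambda_k$ observations $h_kX_k+Z$ with independent noises. Mutual information is subadditive over such observations. Hence

$$\mathsf I(\Xi;V_i|M,V^{i-1})\le\sum_k\Lambda_k\big[\mathsf h(h_kX_{k,i}+Z_{0,i}|M,V^{i-1})-\mathsf h(Z)\big].$$

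Adding the other inputs, which are conditionally independent, cannot decrease the entropy. So the right side is at most $\Lambda[\mathsf h(Y_{0,i}|M,V^{i-1})-\mathsf h(Z)]$.

The past output $Y_0^{i-1}$ is a function of $(M,V^{i-1},G_0^{i-1},B_0^{i-1})$. The last two sequences are independent of $(M,V^{i-1},Y_{0,i})$. Thus $\mathsf h(Y_{0,i}|M,V^{i-1})\le\mathsf h(Y_{0,i}|M,Y_0^{i-1})$. Summing over $i$ gives

$$\mathsf I(\Xi;V^N|M)\le N\Lambda\rho. \tag{17}$$

**Step 3: Coupling all receivers to one observation.** We build a new joint law. Draw $(M,V^N)$ from its original law. Independently, draw $G^N\sim\mathcal N(0,(1-\tau)\sigma^2I_N)$.

For each $j$, let $\tilde G_j^N$ be the image of $G^N$ under the increasing triangular map onto $P_{G_j^N|M,V^N}$. Then, conditionally independently over $j$, draw $\tilde B_j^N$ from the original conditional law of $B_j^N$ given $(M,V^N,G_j^N)$, evaluated at $\tilde G_j^N$.

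For each $j$ separately, $(M,V^N,\tilde G_j^N,\tilde B_j^N)$ has the original law of $(M,V^N,\Xi_j)$. The joint law across receivers has changed, but the argument does not use the original one. Talagrand's inequality and (17) give

$$\mathbb E\|\tilde G_j^N-G^N\|^2\le2\sigma^2\,\mathsf I(G_j^N;V^N|M)\le2\sigma^2N\Lambda\rho. \tag{18}$$

At each time, define

$$A=\hat gX_1+G,\qquad E_j=\tilde B_j+c_j(\tilde G_j-G),\qquad \tilde W_j=c_jA+E_j .$$

Then $(M,V^N,\tilde W_j^N)$ has the law of $(M,V^N,W_j^N)$. Let $E$ collect all the $E_j^N$. Since $Y^N$ is a function of $(V^N,W_0^N)$,

$$NR\le\mathsf I(M;V^N,\tilde W_0^N)\le\mathsf h(V^N,A^N,E)-\mathsf h(V^N,A^N,E|M). \tag{19}$$

**Step 4: Bounding the two entropies.** For the conditional entropy, the construction gives

$$\begin{aligned}
\mathsf h(V^N,A^N,E|M)&=\mathsf h(V^N|M)+\mathsf h(G^N)+\sum_j\mathsf h(B_j^N|M,V^N,G_j^N)\\
&\ge\mathsf h(F^N)+\mathsf h(G^N)+\sum_j\mathsf h(B_j^N)-nN\Lambda\rho .
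\end{aligned} \tag{20}$$

Here we used (17) and $\mathsf h(V^N|M)\ge\mathsf h(V^N|M,\Xi)=\mathsf h(F^N)$. All second moments are finite, so (20) also shows that the entropies in (19) are finite.

For the unconditional entropy, the chain rule gives

$$\mathsf h(V^N,A^N,E)\le\sum_j\mathsf h(E_j^N)+\sum_i\big[\mathsf h(V_i|V^{i-1},A^{i-1},E)+\mathsf h(A_i|V_i)\big]. \tag{21}$$

The quantity $f_{k,i}(\tilde W_k^{i-1},V^{i-1})$ is a function of $(V^{i-1},A^{i-1},E)$. By (16) and the equality of laws in Step 3, subtracting it from $V_{jk,i}$ leaves a variable with the law of $F_{jk,i}$. By subadditivity of entropy,

$$\mathsf h(V_i|V^{i-1},A^{i-1},E)\le\mathsf h(F_i).$$

By (18) and Minkowski's inequality, $\mathbb E\|E_j^N\|^2\le N(b_j+\sigma\sqrt{2\Lambda\rho})^2$. The Gaussian maximum-entropy bound gives

$$\mathsf h(E_j^N)\le\mathsf h(B_j^N)+2N\sqrt{\Lambda\rho/\tau}.$$

Let $\bar V$ be the transcript at the uniformly chosen time. It consists of noisy copies of $\bar{\mathbf X}'$. Combining (19)–(21), and dropping the time index from the conditioning, we obtain

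$$R\le\mathsf h(\hat g\bar X_1+G|\bar V)-\mathsf h(G)+2n\sqrt{\Lambda\rho/\tau}+n\Lambda\rho, \tag{22}$$

where $G\sim\mathcal N(0,(1-\tau)\sigma^2)$ is independent of $(\bar{\mathbf X},\bar V)$.

**Step 5: The limit.** Suppose that $\mathsf C_{\rm M}(\sigma)-\mathsf C(\sigma)\to0$ along a sequence $\sigma\downarrow0$. By Fano's inequality, there are codes along this sequence with $R\ge\mathsf C_{\rm M}(\sigma)-o(1)$. Then (15) gives $\rho\to0$.

Since $\mathsf C_{\rm M}\ge\gamma-\mathsf h(Z)$, the bounds (15) and (22) give

$$\mathsf h(\bar S+Z)\ge\gamma-o(1),\qquad \mathsf h(\hat g\bar X_1+G|\bar V)\ge\gamma+\tfrac12\log(1-\tau)-o(1).$$

Pass to a subsequence along which $\bar{\mathbf X}$ converges in distribution to a feasible $\mathbf X$. All the noises tend to zero. By Lemma 1, the first inequality shows that $\mathbf X$ is a decomposition of $S_0$. The second gives

$$\log\hat g+\mathsf h(X_1|\mathbf X')\ge\gamma+\tfrac12\log(1-\tau).$$

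Therefore

$$J\le\mathsf I(S;\mathbf X')=\gamma-\log h_1-\mathsf h(X_1|\mathbf X')\le\log\frac{\hat g}{h_1}-\frac12\log(1-\tau).$$

Letting $\tau\downarrow0$ gives $g^*\le\hat g$, a contradiction. ∎

## Appendix C. Proof of Proposition 2

Here $S_0$ is uniform. Let $A=S/h_1$ and $B=\mathbf h'^{\mathsf T}\mathbf X'/h_1$. Then $A$ is uniform on $[0,L]$, $B\in[0,L-1]$, and $A-B\in[0,1]$. Any such pair is realized by $X_1=A-B$ and $X_k=B/(L-1)$ for $k\ge2$. By data processing, $J$ is thus the minimum of $\mathsf I(A;B)$ over these pairs.

Let $Q$ be the law of $B$. Given $A=a$, the variable $B$ lies in $[a-1,a]$. Hence

$$\mathsf I(A;B)\ge-\frac1L\int_0^L\log Q([a-1,a])\,da. \tag{23}$$

Group the points $a$ by their fractional part $u$. A group has $m+1$ points if $u<f$, and $m$ points if $u>f$. For almost every $u$, the intervals $[a-1,a]$ of a group have total $Q$-mass at most one. By the arithmetic–geometric mean inequality, a group of $l$ points contributes at least $l\log l$. So $J$ is at least the right side of (5).

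For the reverse inequality, use Oettli's distribution for the uniform-noise channel [25]:

$$Q(\{i\})=\frac{m-i}{m(m+1)},\qquad Q(\{i+f\})=\frac{i+1}{m(m+1)},\qquad i=0,\dots,m-1,$$

with the masses added when $f=0$. Then $Q([a-1,a])$ equals $1/(m+1)$ for $0<u<f$ and $1/m$ for $u>f$. Given $A=a$, draw $B$ from $Q$ conditioned on $[a-1,a]$. Then $\mathsf I(A;B)\le\mathbb E[\mathsf D(P_{B|A}\|Q)]$, which is the right side of (5).

Finally, $LJ$ is the linear interpolation of $x\log x$ between consecutive integers, evaluated at $L$. Hence $\log g^*=J-\log L\ge0$, with equality at integers. For $m\ge2$, the interpolation error is at most $1/(8m)$, so $g^*\le e^{1/32}<1.04$. For $m=1$, we have $g^*=4^{1-1/L}/L$, whose maximum is $2/(e\log2)$, attained at $L=\log4$. ∎

## References

[1] R.-H. Chen, L. Li, J. Zhang, W. Zhang, and J. Zhou, "On the capacity of MISO optical intensity channels with per-antenna intensity constraints," arXiv:2111.11637.

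[2] A. Lapidoth, S. M. Moser, and M. Wigger, "On the capacity of free-space optical intensity channels," *IEEE Trans. Inf. Theory*, 2009.

[3] S. M. Moser, L. Wang, and M. Wigger, "Capacity results on multiple-input single-output wireless optical channels," arXiv:1710.09177.

[4] L. Li, S. M. Moser, L. Wang, and M. Wigger, "On the capacity of MIMO optical wireless channels," arXiv:1910.05990.

[5] R.-H. Chen, L. Li, J.-N. Guo, X. Yang, J. Zhang, and L. Li, "Capacity results for multiple-input multiple-output optical wireless communication with per-antenna intensity constraints," arXiv:2112.02220.

[6] J. Zhou and W. Zhang, "Bounds on the capacity region of the optical intensity multiple access channel," arXiv:1811.01362.

[7] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[8] A. Reznik, S. R. Kulkarni, and S. Verdú, "Degraded Gaussian multirelay channel: Capacity and optimal power allocation," *IEEE Trans. Inf. Theory*, 2004.

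[9] G. Kramer, M. Gastpar, and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, 2005.

[10] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[11] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode–forward for relay networks," *IEEE Trans. Inf. Theory*, 2017.

[12] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139.

[13] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[15] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2018.

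[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[17] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," *IEEE Trans. Inf. Theory*, 2023.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[19] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[20] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, 1971.

[21] M. C. Abbott and B. B. Machta, "A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit," *J. Stat. Phys.*, 2019.

[22] "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808.

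[23] N. Wiener, "Tauberian theorems," *Ann. of Math.*, 1932.

[24] B. M. Levitan and V. V. Zhikov, *Almost Periodic Functions and Differential Equations*. Cambridge University Press, 1982, ch. 3.

[25] W. Oettli, "Capacity-achieving input distributions for some amplitude-limited channels with additive noise," *IEEE Trans. Inf. Theory*, 1974.
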